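\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Sd}{\mathbb S^d}
\newcommand{\F}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}

\title{The attainable adaptive risks for Sobolev-type energies\\ of a bounded density on spheres of any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
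We determine, up to constants, which risks can be attained simultaneously when the Sobolev energy of order $r$ of a bounded density on $\Sd$ is estimated over an arbitrary collection of Sobolev balls with smoothness in $(r,\bar s]$. The answer is an explicit inequality for each pair of balls. It is necessary and sufficient for every sample size and every dimension, with constants depending only on $\bar s$ and on a known bound for the density. The same criterion holds over nested ellipsoids with nondecreasing doubling weights, for every rotation-invariant quadratic form whose coefficients are of smaller order than the weights. On each such ellipsoid we also find the minimax error at every confidence level.

The upper bounds rest on a general result: for every distribution and every symmetric square-integrable kernel, a trimmed $U$-statistic of order two satisfies, at a prescribed confidence level, the deviation bound of the corresponding Gaussian chaos. As an application, when $d\to\infty$, adaptation over unit Sobolev balls with smoothness in a fixed interval costs a bounded factor if and only if $d\gtrsim\log\log n$.
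\end{abstract}

\section{Introduction}

Quadratic functionals of a density enter goodness-of-fit tests, bandwidth selectors and confidence sets. They are also a basic example of a problem in which unknown smoothness has a statistical price. For a density $f$ on the sphere $\Sd$, the rotation-invariant quadratic forms are, up to a known additive constant,
\[
Q(f)=\sum_{\ell\ge1}q_\ell\,\|\Pi_\ell f\|_2^2 ,
\]
where $\Pi_\ell$ projects on the harmonics of degree $\ell$. Powers of the Laplace--Beltrami eigenvalues give the Sobolev energies $T_r$. A single nonzero coefficient gives one value of the angular power spectrum, and oscillating coefficients give two-point correlations.

Our starting point is the work of Durastanti \cite{Dur}, who estimates $T_r$ by a split-sample needlet statistic and selects its resolution by Lepski's method. We ask what such an adaptive procedure can achieve. Given smoothness classes $\F_\alpha$ and target errors $\psi_\alpha$, is there one estimator whose root mean square error is of order $\psi_\alpha$ on every $\F_\alpha$?

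For linear functionals in Gaussian noise, Cai and Low \cite{CL05} developed a general theory of this question, based on a modulus of continuity between classes. For quadratic functionals, the results we know concern particular scales of classes in a fixed dimension. Minimax rates go back to \cite{BR,DN,Fan}. Efromovich and Low \cite{EL} showed that adaptation costs a logarithmic factor in the nonregular regime. Further adaptive procedures were given in \cite{CL06,Kle,LM00} for Gaussian models and in \cite{GN,Lau} for densities. Singh, Sriperumbudur and P\'oczos \cite{SSP} treat general positive Fourier weights; their matching lower bound requires a growth condition, which keeps the perturbed densities nonnegative.

Our main result, Theorem~\ref{thm:adapt}, answers the question for densities with a known upper bound. Up to constants, the targets are attainable if and only if
\[
D_{\alpha\beta}\Bigl(\psi_\alpha,\;1+\log\frac{\psi_\alpha}{\psi_\beta}\Bigr)\le\psi_\alpha
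\qquad\text{whenever }\psi_\beta\le\psi_\alpha ,
\]
where $D_{\alpha\beta}$ is the elementary expression \eqref{eq:D}. For $T_r$, this holds for any collection of Sobolev balls with smoothness in $(r,\bar s]$ and arbitrary radii. For a general $Q$, with coefficients of either sign, it holds for nested ellipsoids whose weights $w_\ell$ are nondecreasing and doubling and satisfy $q_\ell=o(w_\ell)$. The constants do not depend on the sample size $n$, the dimension, the functional, the radii or the number of classes.

Two obstacles arise at this level of generality. First, one needs an estimator of each truncated functional with exactly the tails it would have in Gaussian noise. Exponential inequalities for $U$-statistics \cite{GLZ} contain additional terms involving supremum norms of the kernel. The median-of-means estimator of Joly and Lugosi \cite{JL} avoids these terms, but at confidence $1-e^{-z}$ its bound multiplies the Hilbert--Schmidt norm of the kernel by $z$ instead of $\sqrt z$. That loss changes the price of adaptation. The $\sqrt z$ dependence is known in special problems such as discrete identity testing \cite{DGPP}. Theorem~\ref{thm:trim} obtains it for every distribution and every symmetric square-integrable kernel. It is an order-two counterpart of the sub-Gaussian mean estimator of Lugosi and Mendelson \cite{LM19}, and to our knowledge it is new. Our estimator is defined by a combinatorial optimization, and we make no claim of computational efficiency.

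Second, lower bounds built from localized bumps have constants that depend on $d$, and they cannot follow an arbitrary spectrum. We use instead the sine of an isotropic Gaussian field. This field is bounded, and its spectrum is almost the prescribed one.

Section~\ref{sec:geometry} fixes the functionals and the classes. Section~\ref{sec:estimation} constructs the estimators and gives the minimax error on one class. Section~\ref{sec:adapt} characterizes the attainable adaptive risks, and Section~\ref{sec:illustration} evaluates them for Sobolev energies in growing dimension. The proofs are in Section~\ref{sec:proofs}.

\section{Sobolev geometry on the sphere}\label{sec:geometry}

We record here the little harmonic analysis that is needed, and then state our assumptions. Unless otherwise specified, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on the parameters $M$ and $\kappa$ introduced below.

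\subsection{Spectral analysis}

Let $d\ge1$ and let $\mu$ be the uniform probability measure on $\Sd$. The harmonics of degree $\ell\ge1$ form an eigenspace of $-d^{-1}\Delta_{\Sd}$, with eigenvalue and dimension
\[
\lambda_\ell=\frac{\ell(\ell+d-1)}{d},\qquad
m_\ell=\binom{\ell+d-1}{d-1}+\binom{\ell+d-2}{d-1}.
\]
Thus $\lambda_1=1$ and $\lambda_{k\ell}\le k^2\lambda_\ell$. We write $\theta_\ell(f)=\|\Pi_\ell f\|_2^2$. The kernel of $\Pi_\ell$ is $m_\ell P_\ell(x\cdot y)$, where $P_\ell$ is the Gegenbauer polynomial normalized by $P_\ell(1)=1$. Products of positive definite kernels are positive definite, so by Schoenberg's theorem \cite{Sch},
\begin{equation}\label{eq:product}
P_{\ell_1}\cdots P_{\ell_k}\ \text{is a convex combination of }P_0,\dots,P_{\ell_1+\dots+\ell_k}.
\end{equation}

\subsection{Smoothness classes and quadratic functionals}

Fix $M\ge2$ and $\kappa\ge0$. A nonnegative sequence $(\gamma_\ell)_{\ell\ge1}$ is \emph{regular} if it is nondecreasing and $\gamma_{k\ell}\le k^\kappa\gamma_\ell$ for all integers $k,\ell\ge1$. Each regular sequence $\gamma^\alpha$ defines a class and a regular effective weight,
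\[
\F_\alpha=\Bigl\{f:\ 0\le f\le M,\ \int f\,d\mu=1,\ \sum_{\ell\ge1}\gamma^\alpha_\ell\theta_\ell(f)\le1\Bigr\},
\qquad w^\alpha_\ell=1\vee\gamma^\alpha_\ell .
\]
Since $\sum_{\ell\ge1}\theta_\ell(f)=\int f^2d\mu-1\le M-1$, we have
\begin{equation}\label{eq:wbound}
\sum_{\ell\ge1}w^\alpha_\ell\theta_\ell(f)\le M,\qquad f\in\F_\alpha .
\end{equation}
We observe $X_1,\dots,X_n$, independent with density $f$ with respect to $\mu$. The target is $Q(f)=\sum_{\ell\ge1}q_\ell\theta_\ell(f)$, with known real coefficients. For every class under consideration we assume that
\begin{equation}\label{eq:compact}
q_\ell/w^\alpha_\ell\to0\qquad(\ell\to\infty).
\end{equation}
No rate, and no uniformity in $\alpha$, is required in \eqref{eq:compact}.

The main example is the normalized Sobolev energy
\[
T_r(f)=\sum_{\ell\ge1}\lambda_\ell^r\theta_\ell(f)=d^{-r}\bigl\|(-\Delta_{\Sd})^{r/2}(f-1)\bigr\|_2^2,\qquad r\ge0,
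\]
on the Sobolev balls $\F(s,R)$ given by $\gamma_\ell=\lambda_\ell^s/R^2$. For $r<s\le\bar s$, all the assumptions hold with $\kappa=2\bar s$.

\section{Estimation of truncated functionals}\label{sec:estimation}

We first decide which degrees have to be estimated. We then construct an estimator of the truncated functional with Gaussian deviations, and show that the resulting tradeoff is optimal.

\subsection{Truncation}

For a target accuracy $t>0$, the \emph{active degrees} of $\F_\alpha$ form the finite set
\[
\Lambda_\alpha(t)=\{\ell\ge1:\ |q_\ell|>t\,w^\alpha_\ell\}.
\]
By \eqref{eq:wbound}, discarding any of the other degrees changes $Q$ by at most $Mt$ on $\F_\alpha$. For two classes and $z\ge1$, put $\Lambda=\Lambda_\alpha(t)$ and
\begin{equation}\label{eq:D}
D_{\alpha\beta}(t,z)=\max\Biggl\{
\frac{\sqrt z}{n}\Bigl(\sum_{\ell\in\Lambda}m_\ell q_\ell^2\Bigr)^{1/2},\ \
\frac zn\max_{\ell\in\Lambda}|q_\ell|,\ \
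\sqrt{\frac zn}\,\max_{\ell\in\Lambda}\frac{|q_\ell|}{(w^\alpha_\ell\vee w^\beta_\ell)^{1/2}}\Biggr\},
\end{equation}
with the value $0$ if $\Lambda$ is empty. This quantity is nonincreasing in $t$. Moreover $D_{\alpha\beta}\le D_{\alpha\alpha}$, and $D_{\alpha\beta}(t,uz)\le uD_{\alpha\beta}(t,z)$ for $u\ge1$.

\subsection{A trimmed $U$-statistic}

In this subsection the sample space is any standard Borel space. Let the observations have law $P$, and let $h\in L^2(P\otimes P)$ be symmetric, with Hoeffding decomposition
\[
h(x,y)=h_0+h_1(x)+h_1(y)+h_2(x,y),\qquad h_0=\E h(X_1,X_2).
\]
We identify kernels with integral operators, and write $\|\cdot\|_\HS$ and $\|\cdot\|_\op$ for the Hilbert--Schmidt and operator norms.

Let $N=\lfloor n/2\rfloor$ and $Y_j=X_{N+j}$. For $I,J\subset\{1,\dots,N\}$, let $\bar h(I,J)$ be the average of $h(X_i,Y_j)$ over $I\times J$. For an integer $1\le z\le n/8000$, put $k=1000z$ and
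\begin{equation}\label{eq:trim}
\widehat U_z(h)=\min_{|I|=|J|=N-k}\ \ \max_{\substack{I'\subset I,\ J'\subset J\\ |I'|=|J'|=N-2k}}\ \bar h(I',J').
\end{equation}
In words, $k$ rows and $k$ columns are deleted to lower the average, and then as many are deleted to raise it. No information about $P$ is used.

\begin{theorem}[Gaussian chaos deviations under a second moment]\label{thm:trim}
There is an absolute constant $C$ such that, for every $P$, every symmetric $h\in L^2(P\otimes P)$ and every integer $1\le z\le n/8000$, with probability at least $1-e^{-z}$,
\[
|\widehat U_z(h)-h_0|\le C\Bigl(\|h_1\|_2\sqrt{\frac zn}+\|h_2\|_\HS\frac{\sqrt z}{n}+\|h_2\|_\op\frac zn\Bigr).
\]
All the norms refer to $L^2(P)$.
\end{theorem}

For bounded densities, the confidence level need not be chosen in advance.

\begin{theorem}[One estimator for all confidence levels]\label{thm:all}
Let $\mu$ be a probability measure, $A$ a self-adjoint Hilbert--Schmidt operator on $L^2(\mu)$, and $n\ge1$. Put
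\[
B_A(f,z)=\|Af\|_2\sqrt{\frac zn}+\|A\|_\HS\frac{\sqrt z}{n}+\|A\|_\op\frac zn .
\]
There is an estimator $\widehat Q_A$, depending only on $\mu,A,M$ and the sample, such that for every density $f\le M$ and every $z\ge1$,
\[
\Prob_f\bigl(|\widehat Q_A-\langle Af,f\rangle|>C_M B_A(f,z)\bigr)\le e^{-z}.
\]
The constant $C_M$ depends only on $M$.
\end{theorem}

\begin{remark}[Comparison with white noise]
Up to a constant, $B_A(f,z)$ is the Hanson--Wright bound for the unbiased quadratic estimator of $\langle Af,f\rangle$ in white noise of level $n^{-1/2}$. Theorem~\ref{thm:all} transfers this bound to bounded densities, with no smoothness assumption on $f$ and no localization of the kernel.
\end{remark}

On the sphere, we write $\widehat Q_\Lambda$ for the estimator associated with $A=\sum_{\ell\in\Lambda}q_\ell\Pi_\ell$.

\subsection{The optimal tradeoff on one class}

Each of the three entries of \eqref{eq:D} is an obstruction for every estimator. From now on the assumptions of Section~\ref{sec:geometry} are in force.

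\begin{proposition}[Obstruction between two classes]\label{prop:lower}
There is $c_0>0$, depending only on $\kappa$, with the following property. If $z\ge1$ and $D_{\alpha\beta}(t,z)>t$, then no estimator satisfies both
\[
\sup_{f\in\F_\beta}\Prob_f\bigl(|\widehat Q-Q(f)|>c_0t\bigr)\le e^{-z}
\quad\text{and}\quad
\sup_{f\in\F_\alpha}\Prob_f\bigl(|\widehat Q-Q(f)|>c_0t\bigr)\le e^{-1}.
\]
\end{proposition}

Define the \emph{risk} $\mathcal R_\alpha(\widehat Q)=\sup_{f\in\F_\alpha}\bigl(\E_f(\widehat Q-Q(f))^2\bigr)^{1/2}$, and let $\mathcal R_\alpha^*$ be its infimum over all estimators. Let $\varepsilon^*_\alpha(z)$ be the infimum of the $\varepsilon$ for which some estimator satisfies $\sup_{f\in\F_\alpha}\Prob_f(|\widehat Q-Q(f)|>\varepsilon)\le e^{-z}$.

\begin{theorem}[Minimax error in every dimension]\label{thm:minimax}
Let $\gamma^\alpha$ be regular, assume \eqref{eq:compact}, and put $\Psi_\alpha(z)=\inf\{t>0:D_{\alpha\alpha}(t,z)\le t\}$. For all $n,d\ge1$ and $z\ge1$,
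\[
\varepsilon_\alpha^*(z)\asymp\Psi_\alpha(z),\qquad \mathcal R_\alpha^*\asymp\Psi_\alpha(1),
\]
with constants depending only on $M$ and $\kappa$.
\end{theorem}

\begin{remark}[The angular power spectrum]
Take $Q=\theta_\ell$ and $\gamma^\alpha=0$. Over all densities bounded by $M$, the minimax error at confidence $1-e^{-z}$ is of order $\min\{1,\sqrt{z/n}+\sqrt{zm_\ell}/n\}$, uniformly in $\ell,d,n$ and $z$.
\end{remark}

\section{Adaptive choice of the active degrees}\label{sec:adapt}

Consider a family $(\F_\alpha)_{\alpha\in\mathcal A}$, with an arbitrary index set and common parameters $M,\kappa$. We call it \emph{ordered} if, for each $t>0$, the sets $\Lambda_\alpha(t)$ are totally ordered by inclusion. There are two main cases.
\begin{itemize}
\item A \emph{nested} family, meaning one whose weights are pairwise comparable coordinatewise, is ordered for every $Q$.
\item For $Q=T_r$, every family of Sobolev balls $\F(s,R)$ with $s>r$ is ordered. Indeed, $\Lambda_\alpha(t)=\{\ell:\lambda_\ell^r>t,\ \lambda_\ell^{s-r}<R^2/t\}$ is the intersection of a fixed set with an initial segment.
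\end{itemize}
A \emph{profile} is a function $\psi:\mathcal A\to(0,\infty)$. We call it \emph{feasible} if
\begin{equation}\label{eq:feasible}
D_{\alpha\beta}\Bigl(\psi_\alpha,\;1+\log\frac{\psi_\alpha}{\psi_\beta}\Bigr)\le\psi_\alpha
\qquad\text{for all }\alpha,\beta\in\mathcal A\text{ with }\psi_\beta\le\psi_\alpha .
\end{equation}

\subsection{A Lepski-type procedure}

The following is a variant of the comparison method of \cite{Lep}. Let $\psi$ be a feasible profile on an ordered family, and let $\psi_*=\inf_\alpha\psi_\alpha$. If $\psi_*=0$, set $\widetilde Q=0$. Otherwise put
\[
t_j=2^j\psi_*,\qquad \Lambda_j=\bigcup_{\alpha:\ \psi_\alpha\le t_j}\Lambda_\alpha(t_j),\qquad j\ge1 .
\]
We shall see that each $\Lambda_j$ is finite. Let $C_1=M+(2+\sqrt M)C_M$. Starting from $S_0=0$, let $S_j$ be the point closest to $S_{j-1}$ in the interval
\begin{equation}\label{eq:interval}
\bigl[\widehat Q_{\Lambda_j}-4C_1t_j,\ \widehat Q_{\Lambda_j}+4C_1t_j\bigr].
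\end{equation}
The adaptive estimator is $\widetilde Q=\limsup_jS_j$, replaced by $0$ if this is infinite.

\subsection{Characterization of the adaptive risks}

\begin{theorem}[Attainable risk profiles]\label{thm:adapt}
Let $n,d\ge1$, and let $(\F_\alpha)_{\alpha\in\mathcal A}$ have regular weights satisfying \eqref{eq:compact}. There is a constant $C$, depending only on $M$ and $\kappa$, such that the following holds for every profile $\psi$.
\begin{itemize}
\item[(i)] If some estimator satisfies $\mathcal R_\alpha(\widehat Q)\le\psi_\alpha$ for all $\alpha$, then $C\psi$ is feasible.
\item[(ii)] If the family is ordered and $\psi$ is feasible, then $\mathcal R_\alpha(\widetilde Q)\le C\psi_\alpha$ for all $\alpha$.
\end{itemize}
\end{theorem}

\begin{remark}[Only pairs of classes matter]
Condition \eqref{eq:feasible} involves two classes at a time. Hence, on an ordered family, a profile that is attainable on each pair of classes, by an estimator that may depend on the pair, is attainable on the whole family up to a constant. The case $\beta=\alpha$ is the minimax constraint. In the other cases, the cost of adaptation is that of raising the confidence parameter from $1$ to $1+\log(\psi_\alpha/\psi_\beta)$.
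\end{remark}

\section{Illustration: Sobolev energies in growing dimension}\label{sec:illustration}

We now evaluate the criterion for $Q=T_r$ on the unit balls $\F_s=\F(s,1)$. For $x\ge1$ put
\[
\cN_L=\binom{L+d}{d},\qquad
L_s(x)=\min\{L\ge1:\ \cN_L\lambda_L^{2s}\ge x^2\},\qquad
\varphi_s(x)=\lambda_{L_s(x)}^{-(s-r)} .
\]

\begin{corollary}[The price of adaptation and the dimension]\label{cor:dim}
Let $0\le r<s_1<s_2$. The following statements hold, with constants in (a) and (b) depending only on $s_2$ and $M$.
\begin{itemize}
\item[(a)] For all $n,d\ge1$ and $s\in[s_1,s_2]$, we have $\mathcal R_s^*\asymp n^{-1/2}\vee\varphi_s(n)$.
\item[(b)] For $n\ge n_0(s_2)$ and all $d$, one estimator satisfies $\mathcal R_s(\widetilde Q)\lesssim n^{-1/2}\vee\varphi_s(n/\sqrt{\log n})$ for all $s\in[s_1,s_2]$.
\item[(c)] Let $d=d_n\to\infty$. There are estimators with $\sup_{s\in[s_1,s_2]}\mathcal R_s(\widehat Q_n)/\mathcal R_s^*=O(1)$ if and only if
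\[
\liminf_{n\to\infty}\frac{d_n}{\log\log n}>0 .
\]
\end{itemize}
\end{corollary}

\begin{remark}[Fixed dimension]
For fixed $d$, the quantity $\varphi_s(x)$ is of order $x^{-4(s-r)/(4s+d)}$. Parts (a) and (b) then give the rates familiar from \cite{BR,EL}, and the minimax exponent of the mean square error is $\min\{1,8(s-r)/(4s+d)\}$. The exponent $4(s-r)/(2s+d+4r)$ stated in \cite{Dur} differs from this. It is smaller for $s<4r+d/2$. For $s>4r+d/2$ it exceeds $1$, and so cannot be attained.
\end{remark}

\section{Proofs}\label{sec:proofs}

We prove the deviation bounds first, then the lower bound, and finally the minimax and adaptive results.

\subsection{Deviation bounds}

Besides symmetrization and contraction, we use two standard inequalities \cite[Theorems 6.12 and 12.5]{BLM}. Let $(\zeta_{i,v})_v$, $i\le N$, be i.i.d.\ separable processes.
\begin{itemize}
\item If $0\le\zeta_{i,v}\le1$, then $Z=\sup_v\sum_i\zeta_{i,v}$ is self-bounding, and
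\begin{equation}\label{eq:self}
\E e^{Z}\le e^{(e-1)\E Z}.
\end{equation}
\item If $|\zeta_{i,v}|\le u$ and $\operatorname{Var}\zeta_{i,v}\le b^2$, then $Z=\sup_v\sum_i(\zeta_{i,v}-\E\zeta_{i,v})$ satisfies, with probability at least $1-e^{-y}$ and an absolute constant $C$,
\begin{equation}\label{eq:tal}
Z\le C\bigl(\E Z+b\sqrt{Ny}+uy\bigr).
\end{equation}
\end{itemize}
The next lemma belongs to the stability approach to robust mean estimation \cite{DKP,SCV}. The Gaussian rounding and minimax steps in its proof follow ideas of \cite{DL,DKP}. We need a form without logarithmic factors whose conclusions can serve as the hypotheses of a second application.

\begin{lemma}[A stable subsample]\label{lem:stable}
Let $V_1,\dots,V_N$ be i.i.d.\ centred vectors in a separable Hilbert space, with $\E\|V_1\|^2\le a^2$ and $\E\langle V_1,v\rangle^2\le b^2$ for $\|v\|\le1$. Let $y\ge1$ and $\Gamma^2=N(a^2+yb^2)$. With probability at least $1-3e^{-y}$, there is a set $I$ omitting at most $83y$ indices such that
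\[
\sum_{i\in I}\|V_i\|^2\le3\Gamma^2,\qquad
\sup_{\|v\|\le1}\sum_{i\in I}\langle V_i,v\rangle^2\le\frac{80\Gamma^2}{y},\qquad
\Bigl\|\sum_{i\in I'}V_i\Bigr\|\le C\Gamma .
\]
The last bound holds for every $I'\subset I$ with $|I\setminus I'|\le500y$, and $C$ is absolute.
\end{lemma}

\begin{proof}
We may assume $\Gamma>0$. Put $u=\Gamma/y$. Suprema over $v$ refer to the unit ball.

\emph{Trace.} The sum $\sum_i\min(y\|V_i\|^2/\Gamma^2,1)$ has mean at most $y$. By \eqref{eq:self}, it is at most $3y$ with probability at least $1-e^{-y}$. On this event, discard the indices with $y\|V_i\|^2>\Gamma^2$. There are at most $3y$ of them, and the others satisfy the first bound.

\emph{Operator norm.} Let $\Phi(v)=\sum_i\min(\langle V_i,v\rangle^2/u^2,1)$. On the unit ball, $\E\Phi(v)\le Nb^2/u^2\le y$. The function $\min(x^2,1)$ is $2$-Lipschitz, so symmetrization and contraction give
\[
\E\sup_v\Phi(v)\le y+4\sqrt N\,a/u\le5y .
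\]
By \eqref{eq:self}, $\sup_v\Phi(v)\le10y$ with probability at least $1-e^{-y}$. Fix a sample in this event. Then $\Phi(v)\le10y(1+\|v\|^2)$ for every vector $v$.

Let $S$ be a positive operator of trace one on the span of the sample. Put $s_i^2=\langle V_i,SV_i\rangle$, and let $\xi$ be a centred Gaussian vector with covariance $S$. A standard normal variable $\xi_0$ satisfies $\E\min(\xi_0^2,1)>1/2$, and $\min(xx',1)\ge\min(x,1)\min(x',1)$ for $x,x'\ge0$. Therefore
\[
\sum_i\min(s_i^2/u^2,1)\le2\,\E_\xi\Phi(\xi)\le40y .
\]
Thus $p_i=\mathbf 1\{s_i\le u\}$ defines a point of the compact convex set
\[
\mathcal P=\Bigl\{p\in[0,1]^N:\ \sum_i(1-p_i)\le40y\Bigr\}
\]
with $\sum_ip_i\langle V_i,SV_i\rangle\le40yu^2$. This expression is bilinear in $(p,S)$. By the minimax theorem, a single $p\in\mathcal P$ satisfies the bound for all $S$. Discard also the indices with $p_i<1/2$, of which there are at most $80y$. The remaining set $I$ satisfies the second bound.

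\emph{Sums.} Let $\chi$ be the projection of $\mathbb R$ on $[-u,u]$, so that $|x-\chi(x)|\le x^2/u$. Since $V_1$ is centred, $N|\E\chi(\langle V_1,v\rangle)|\le Nb^2/u\le\Gamma$. By symmetrization and contraction, the supremum of the centred sums of $\chi(\langle V_i,v\rangle)$ has mean at most $2\sqrt N\,a\le2\Gamma$. By \eqref{eq:tal}, $\sup_v\sum_{i\le N}\chi(\langle V_i,v\rangle)\le C\Gamma$ with probability at least $1-e^{-y}$. On the three events together, for $\|v\|\le1$,
\[
\sum_{i\in I}\langle V_i,v\rangle\le\sum_{i\le N}\chi(\langle V_i,v\rangle)+83yu+\frac1u\sum_{i\in I}\langle V_i,v\rangle^2\le(C+163)\Gamma .
\]
Finally, the Cauchy--Schwarz inequality and the second bound give $\|\sum_{I\setminus I'}V_i\|^2\le500y\cdot80\Gamma^2/y$.
\end{proof}

Whenever we use the lemma, we take the first suitable set in a fixed enumeration, so that it is measurable.

\begin{proof}[Proof of Theorem~\ref{thm:trim}]
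We apply Lemma~\ref{lem:stable} five times with $y=4z$. The total probability of failure is at most $15e^{-4z}\le e^{-z}$. Note that $2k=500y\le N/2$. Put
\[
\Gamma^2=N\bigl(\|h_2\|_\HS^2+y\|h_2\|_\op^2\bigr).
\]
The first application is to the centred vectors $V_j=h_2(\cdot,Y_j)\in L^2(P)$, with $a=\|h_2\|_\HS$ and $b=\|h_2\|_\op$. It gives a set $J_0$ that depends only on the $Y_j$. Conditionally on the $Y_j$, the vectors and scalars
\[
W_i=\bigl(h_2(X_i,Y_j)\bigr)_{j\in J_0}\in\mathbb R^{J_0},\qquad R_i=\sum_{j\in J_0}h_2(X_i,Y_j)
\]
are centred and i.i.d.\ in $i$. The three conclusions of the lemma become the conditional moment bounds
\[
\E\|W_1\|^2\le3\Gamma^2,\qquad
\sup_{\|v\|\le1}\E\langle W_1,v\rangle^2=\sup_{\|v\|\le1}\Bigl\|\sum_{j\in J_0}v_jV_j\Bigr\|^2\le\frac{80\Gamma^2}{y},\qquad
\E R_1^2\le C\Gamma^2 .
\]
Apply the lemma conditionally to $(W_i)$ and to $(R_i)$. Apply it also to $(h_1(X_i))$ and to $(h_1(Y_j))$. Intersecting the resulting sets gives $I_*$ and $J_*\subset J_0$, each omitting at most $249y\le k$ indices. For all $I'\subset I_*$ and $J'\subset J_*$ of size $N-2k$,
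\[
\Bigl\|\sum_{I'}W_i\Bigr\|\le C\sqrt N\,\Gamma,\qquad
\Bigl|\sum_{I'}R_i\Bigr|\le C\sqrt{Ny}\,\Gamma,\qquad
\Bigl|\sum_{I'}h_1(X_i)\Bigr|+\Bigl|\sum_{J'}h_1(Y_j)\Bigr|\le C\sqrt{Ny}\,\|h_1\|_2 .
\]
Since $|J_0\setminus J'|\le2k$,
\[
\Bigl|\sum_{I'\times J'}h_2(X_i,Y_j)\Bigr|
=\Bigl|\sum_{I'}R_i-\Bigl\langle\sum_{I'}W_i,\mathbf 1_{J_0\setminus J'}\Bigr\rangle\Bigr|\le C\sqrt{Ny}\,\Gamma .
\]
As $N-2k\ge N/2$, every such block satisfies $|\bar h(I',J')-h_0|\le\varepsilon$, where $\varepsilon$ is the bound in the theorem.

Choosing $I\subset I_*$ and $J\subset J_*$ in \eqref{eq:trim} gives $\widehat U_z(h)\le h_0+\varepsilon$. Conversely, any $I,J$ of size $N-k$ meet $I_*,J_*$, respectively, in at least $N-2k$ indices. The inner maximum is therefore always at least $h_0-\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Write $B(z)=B_A(f,z)$. For $P=f\mu$ and $h$ the kernel of $A$, the three norms in Theorem~\ref{thm:trim} are at most $\sqrt M\|Af\|_2$, $M\|A\|_\HS$ and $M\|A\|_\op$. The same applies to $A^2$, and $B_{A^2}(f,z)\le\|A\|_\op B(z)$. Let $J=\lfloor n/8000\rfloor+1$. For each integer $1\le j<J$, there is thus an event $\Omega_j$ of probability at least $1-2e^{-j}$ on which
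\[
|\widehat U_j(A)-\langle Af,f\rangle|\le CB(j),\qquad
\bigl|\widehat U_j(A^2)-\|Af\|_2^2\bigr|\le C\|A\|_\op B(j).
\]
Write $B(j)=x+b$, where $x=\|Af\|_2\sqrt{j/n}$ and $b$ is known. Put $\hat x=\bigl(j\,\widehat U_j(A^2)_+/n\bigr)^{1/2}$. Since $j\|A\|_\op/n\le b$, on $\Omega_j$ we have
\[
|\hat x^2-x^2|\le Cb(x+b)\le x^2/2+C'b^2 ,
\]
and hence $\hat x+b\asymp B(j)$. Let $\mathcal I_j$ be the closed interval with centre $\widehat U_j(A)$ and radius $C''(\hat x+b)$, where $C''=C''(M)$ is large enough. On $\Omega_j$, it contains $\langle Af,f\rangle$ and has length at most $CB(j)$. The interval $\mathcal I_J=[-M\|A\|_\op,M\|A\|_\op]$ always has these two properties.

We combine the intervals as in \cite{DLLO}. Let $\hat\jmath$ be the least $j$ for which $\bigcap_{i=j}^J\mathcal I_i$ is nonempty, and let $\widehat Q_A$ be the midpoint of that intersection. Given $z\ge1$, take $j=\min(\lceil z\rceil+2,J)\le4z$. The event $\bigcap_{j\le i<J}\Omega_i$ is certain if $j=J$, and otherwise has probability at least $1-4e^{-j}\ge1-e^{-z}$. On it, $\hat\jmath\le j$, so that $\widehat Q_A\in\mathcal I_j$. The error is then at most $CB(j)\le4CB(z)$.
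\end{proof}

\subsection{The lower bound}

Let $(v_\ell)_{\ell\ge1}$ be nonnegative and finitely supported, with $\sigma^2=\sum v_\ell\le1$. Let $G$ be the centred Gaussian field with covariance $K(x,y)=\sum v_\ell P_\ell(x\cdot y)$. The covariance operator $K=\sum(v_\ell/m_\ell)\Pi_\ell$ has finite rank, and
\[
\E\theta_\ell(G)=v_\ell,\qquad \|K\|_\HS^2=\sum v_\ell^2/m_\ell,\qquad\|K\|_\op=\max v_\ell/m_\ell .
\]
Define
\begin{equation}\label{eq:field}
U=e^{\sigma^2/2}\sin G,\qquad g=\frac1{10}\Bigl(U-\int U\,d\mu\Bigr),\qquad u_\ell=\E\theta_\ell(U-G).
\end{equation}
Then $|g|\le1$ and $\int g\,d\mu=0$. Sums over degrees start at $1$, and $C_\kappa=\sum_{k\ge1}k^{\kappa+1}/k!$.

\begin{lemma}[A bounded field with almost prescribed spectrum]\label{lem:field}
Let $w$ be regular.
\begin{itemize}
\item[(a)] We have $\sum w_\ell u_\ell\le C_\kappa\sigma^4\sum w_\ell v_\ell$ and $(\sum u_\ell^2/m_\ell)^{1/2}\le\sigma^4\|K\|_\HS$.
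\item[(b)] Suppose that $q$ has constant sign on the support of $v$, and that $\tau=\sum|q_\ell|v_\ell>0$. If $C_\kappa\sigma^4\le1$ and $\sum|q_\ell|u_\ell\le\tau/2400$, then the event
\[
\Omega=\Bigl\{|Q(g)|\ge\frac{\tau}{400},\ \ \sum w_\ell\theta_\ell(g)\le\sum w_\ell v_\ell\Bigr\}
\]
has probability at least $1/24$.
\item[(c)] If $n\|K\|_\op\le1$ and $g'$ is an independent copy of $g$, then $\E e^{n\langle g,g'\rangle}\le\exp(n^2\|K\|_\HS^2/100)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Gaussian integration gives $\E U(x)U(y)=\sinh K(x,y)$ and $\E G(x)U(y)=K(x,y)$. Hence $W=U-G$ is uncorrelated with $G$, and its covariance is
\[
\sinh K(x,y)-K(x,y)=\sum_{k\ge3,\ k\text{ odd}}\frac{K(x,y)^k}{k!}.
\]
The coefficient of $P_\ell$ in this kernel is $u_\ell$. The kernel is at most $\sigma^4|K(x,y)|$ in absolute value, which gives the second bound. For $1\le\ell\le\ell_1+\dots+\ell_k$, regularity gives $w_\ell\le k^\kappa(w_{\ell_1}+\dots+w_{\ell_k})$. Expanding the powers and using \eqref{eq:product}, we obtain
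\[
\sum w_\ell u_\ell\le\sum_{k\ge3}\frac{k^{\kappa+1}}{k!}\,\sigma^{2(k-1)}\sum w_\ell v_\ell ,
\]
which gives the first bound.

(b) Let $\overline Q=\sum|q_\ell|\theta_\ell$. The variable $\overline Q(G)=|Q(G)|$ is a positive combination of independent $\chi^2$ variables. Its mean is $\tau$ and its second moment is at most $3\tau^2$. By the Paley--Zygmund inequality, $\overline Q(G)\ge\tau/2$ with probability at least $1/12$. Next, $\E\overline Q(W)\le\tau/2400$, and $\E\sum w_\ell\theta_\ell(U)\le2\sum w_\ell v_\ell$ by (a). So each of the inequalities
\[
\overline Q(W)\le\tau/50,\qquad \sum w_\ell\theta_\ell(U)\le96\sum w_\ell v_\ell
\]
fails with probability at most $1/48$. When all three inequalities hold,
\[
|Q(U)|\ge\overline Q(G)-2\sqrt{\overline Q(G)\,\overline Q(W)}-\overline Q(W)\ge\tfrac{14}{25}\,\overline Q(G)\ge\tau/4 .
\]
It remains to note that $\theta_\ell(g)=\theta_\ell(U)/100$ for $\ell\ge1$.

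(c) We use the Maurey--Pisier inequality \cite[Theorem 2.2]{Pis}: if $\xi,\tilde\xi$ are independent standard Gaussian vectors and $F$ is smooth and Lipschitz with $\E F(\xi)=0$, then
\[
\E e^{F(\xi)}\le\E\exp\bigl(\tfrac\pi2\langle\nabla F(\xi),\tilde\xi\rangle\bigr).
\]
Apply it first to the coefficients of $G$, and then to those of $G'$. Each time the function is odd, and hence centred. With independent copies $\widetilde G,\widetilde G'$ of $G$, and $\Pi$ the projection on functions of mean zero, we get
\[
\E e^{n\langle g,g'\rangle}\le\E\exp\Bigl(\frac{\pi^2e^{\sigma^2}n}{400}\,\bigl\langle\widetilde G\cos G,\ \Pi(\widetilde G'\cos G')\bigr\rangle\Bigr).
\]
Given $G$ and $G'$, the exponent is a bilinear form in two independent standard Gaussian vectors. Its matrix is $S=\frac n{10}K^{1/2}TK^{1/2}$, for an operator $T$ of norm at most one. Thus $\|S\|_\op\le1/10$, and H\"older's inequality for Schatten norms gives $\|S\|_\HS\le n\|K\|_\HS/10$. The conditional expectation equals $\det(\mathrm{Id}-SS^*)^{-1/2}\le\exp\|S\|_\HS^2$.
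\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use the $\chi^2$ mixture method \cite{IS} in the asymmetric form of \cite{BL,EL}. We shall find $f_0\in\F_\beta$ and a prior on $\F_\alpha$ such that
\begin{equation}\label{eq:goal}
|Q(f)-Q(f_0)|>2c_0t\ \text{ almost surely},\qquad 1+\chi^2(\Prob_1\|\Prob_0)\le e^{z/10}.
\end{equation}
Here $\Prob_0$ is the law of the sample under $f_0$, and $\Prob_1$ is the mixture. This is enough. Indeed, for an estimator as in the statement, the event $E=\{|\widehat Q-Q(f_0)|>c_0t\}$ would have $\Prob_0(E)\le e^{-z}$ and $\Prob_1(E)\ge1-e^{-1}>0.6$. On the other hand, the Cauchy--Schwarz inequality gives
\[
\Prob_1(E)\le e^{-z}+\bigl((e^{z/10}-1)e^{-z}\bigr)^{1/2}\le e^{-1}+(9e)^{-1/2}<0.6 .
\]
Write $\Lambda=\Lambda_\alpha(t)$. Let $0<\eta\le\min(1/8,2^{-\kappa})$ be sufficiently small, depending only on $\kappa$.

\emph{Case 1: the second or the third entry of \eqref{eq:D} exceeds $t$.} Choose such an entry. Put $\bar w=1$ if it is the second, and $\bar w=w^\alpha\vee w^\beta$ if it is the third. Let $\ell$ maximize $|q_\ell|/\sqrt{\bar w_\ell}$ over $\Lambda$. The sequence $w^*_j=1\vee(j/\ell)^\kappa$ is regular, and every regular $w$ satisfies $w_j\le2^\kappa w^*_jw_\ell$. Treating $j\in\Lambda$ and $j\notin\Lambda$ separately, we find
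\[
|q_j|\le|q_\ell|\max\Bigl\{\sqrt{\bar w_j/\bar w_\ell},\ w^\alpha_j/w^\alpha_\ell\Bigr\}\le2^\kappa|q_\ell|\,w^*_j,\qquad j\ge1 .
\]
Take $v_\ell=\eta$ and $v_j=0$ for $j\ne\ell$, so that $\tau=\eta|q_\ell|$. Lemma~\ref{lem:field}(a) gives $\sum|q_j|u_j\le2^\kappa C_\kappa\eta^2\tau$. Hence part (b) applies with $w^*$. Any realization $\phi$ of $g$ in $\Omega$ satisfies
\[
|\phi|\le1,\qquad\int\phi\,d\mu=0,\qquad|Q(\phi)|\ge\frac{\eta|q_\ell|}{400},\qquad
\sum_jw_j\theta_j(\phi)\le w_\ell\ \text{ for every regular }w .
\]
Let $b=\frac15\min\{\sqrt{z/n},(w^\alpha_\ell)^{-1/2}\}$. Let $a=0$ for the second entry and $a=\frac15\bar w_\ell^{-1/2}$ for the third. Then $f_0=1+a\phi\in\F_\beta$ and $f_1=1+(a+b)\phi\in\F_\alpha$. We take the point mass at $f_1$ as the prior. Since $f_0\ge1/2$,
\[
1+\chi^2(\Prob_1\|\Prob_0)\le(1+2b^2)^n\le e^{z/10}.
\]
Moreover $|Q(f_1)-Q(f_0)|=(2ab+b^2)|Q(\phi)|$. If $b=\frac15(w^\alpha_\ell)^{-1/2}$, then $|q_\ell|b^2>t/25$ because $\ell\in\Lambda$. Otherwise $b=\frac15\sqrt{z/n}$. In that case $|q_\ell|b^2>t/25$ for the second entry, and $|q_\ell|ab>t/25$ for the third. The gap is always larger than $\eta t/10^4$.

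\emph{Case 2: only the first entry exceeds $t$.} Let $H^2=\sum_\Lambda m_\ell q_\ell^2$. Then $H>nt/\sqrt z$, and $|q_\ell|\le nt/z$ on $\Lambda$. Choose $\Lambda'\subset\Lambda$ on which $q$ has constant sign and which carries at least half of $H^2$. Put
\[
v_\ell=\frac{\eta t\,m_\ell|q_\ell|}{H^2}\,\mathbf 1\{\ell\in\Lambda'\}.
\]
Since $1\le w^\alpha_\ell<|q_\ell|/t$ on $\Lambda$,
\[
\frac{\eta t}{2}\le\tau\le\eta t,\qquad
\sigma^2\le\sum w^\alpha_\ell v_\ell\le\eta,\qquad
\|K\|_\HS\le\frac{\eta t}{H}\le\frac{\eta\sqrt z}{n},\qquad
\|K\|_\op\le\frac\eta n .
\]
Use the Cauchy--Schwarz inequality on $\Lambda$, the bound $|q_\ell|\le tw^\alpha_\ell$ outside $\Lambda$, and Lemma~\ref{lem:field}(a). This gives
\[
\sum|q_\ell|u_\ell\le H\sigma^4\|K\|_\HS+tC_\kappa\sigma^4\eta\le(1+C_\kappa)\eta^3t .
\]
Hence Lemma~\ref{lem:field}(b) applies with $w^\alpha$. Take $f_0=1$, and let the prior be the law of $1+g$ given $\Omega$. It is supported in $\F_\alpha$, and the gap is at least $\eta t/800$.

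Let $\rho=\langle g,g'\rangle\ge-1$. Then $1+\chi^2(\Prob_1\|\Prob_0)$ is the mean of $(1+\rho)^n$ given that both copies lie in $\Omega$. The event $\Omega$ is invariant under $G\mapsto-G$, so $\rho$ has mean zero with or without this conditioning. Since $(1+\rho)^n-1-n\rho\ge0$, Lemma~\ref{lem:field}(c) yields
\[
\chi^2(\Prob_1\|\Prob_0)\le24^2\,\E\bigl[(1+\rho)^n-1-n\rho\bigr]\le576\bigl(e^{\eta^2z/100}-1\bigr)\le e^{6\eta^2z}-1\le e^{z/10}-1 .
\]
In both cases \eqref{eq:goal} holds with $c_0=\eta/(2\cdot10^4)$.
\end{proof}

\subsection{Minimax and adaptive risks}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $t>\Psi_\alpha(z)$, so that $D_{\alpha\alpha}(t,z)\le t$. Put $A=\sum_{\ell\in\Lambda_\alpha(t)}q_\ell\Pi_\ell$. By \eqref{eq:wbound}, for $f\in\F_\alpha$ and $u\ge1$,
\[
|Q(f)-\langle Af,f\rangle|\le Mt,\qquad B_A(f,uz)\le(2+\sqrt M)\,ut .
\]
Theorem~\ref{thm:all} gives $\Prob_f(|\widehat Q_A-Q(f)|>C_1ut)\le e^{-uz}$. Taking $u=1$ bounds $\varepsilon_\alpha^*(z)$. Taking $z=1$ and integrating in $u$ bounds $\mathcal R_\alpha^*$.

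If $0<t<\Psi_\alpha(z)$, then Proposition~\ref{prop:lower} with $\beta=\alpha$ gives $\varepsilon^*_\alpha(z)\ge c_0t$. Finally, $\varepsilon_\alpha^*(1)\le\sqrt e\,\mathcal R_\alpha^*$ by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
\emph{Necessity.} Let $\psi_\beta\le\psi_\alpha$, $z=1+\log(\psi_\alpha/\psi_\beta)$ and $t\ge\sqrt e\,\psi_\alpha/c_0$. By Markov's inequality, an error larger than $c_0t$ has probability at most $e^{-1}$ on $\F_\alpha$. On $\F_\beta$ it has probability at most $e^{-1}(\psi_\beta/\psi_\alpha)^2\le e^{-z}$. Proposition~\ref{prop:lower} forces $D_{\alpha\beta}(t,z)\le t$, which proves (i).

\emph{Sufficiency.} If $\psi_*=0$, letting $\psi_\beta\to0$ in \eqref{eq:feasible} shows that every $\Lambda_\alpha(\psi_\alpha)$ is empty. Then $|Q|\le M\psi_\alpha$ on $\F_\alpha$, as required.

Suppose that $\psi_*>0$. Fix $\beta$ and $f\in\F_\beta$. Let $i\ge1$ be the least index with $\psi_\beta\le t_i$, so that $t_i\le2\psi_\beta$. For $j\ge i$ put $z_j=1+\log(t_j/\psi_\beta)\le t_j/\psi_\beta$. We claim that
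\begin{equation}\label{eq:claim}
D_{\alpha\beta}(t_j,z_j)\le t_j\qquad\text{whenever }\psi_\alpha\le t_j .
\end{equation}
If $\psi_\alpha<\psi_\beta$, the left side is at most $z_jD_{\alpha\alpha}(\psi_\alpha,1)\le z_j\psi_\beta\le t_j$. If $\psi_\alpha\ge\psi_\beta$, put $z=1+\log(\psi_\alpha/\psi_\beta)$. Then
\[
1\le z_j/z\le1+\log(t_j/\psi_\alpha)\le t_j/\psi_\alpha ,
\]
and the left side is at most $(z_j/z)D_{\alpha\beta}(\psi_\alpha,z)\le t_j$. This proves \eqref{eq:claim}.

Since the family is ordered, every finite subset of $\Lambda_j$ lies in a single $\Lambda_\alpha(t_j)$ with $\psi_\alpha\le t_j$. By \eqref{eq:claim},
\[
\frac{\sqrt{z_j}}{n}\Bigl(\sum_{\ell\in\Lambda_j}m_\ell q_\ell^2\Bigr)^{1/2}\le t_j,\qquad
\frac{z_j}{n}\sup_{\ell\in\Lambda_j}|q_\ell|\le t_j .
\]
As $|q_\ell|>t_j$ on $\Lambda_j$, this set is finite. Some $\beta$ has $i=1$, so all the $\Lambda_j$ are finite and $\widetilde Q$ is well defined. We also have
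\[
|q_\ell|\sqrt{z_j/(nw^\beta_\ell)}\le t_j,\qquad\ell\in\Lambda_j .
\]
To see this, let $\ell\in\Lambda_\alpha(t_j)$ with $\psi_\alpha\le t_j$. If $w^\beta_\ell\ge w^\alpha_\ell$, use \eqref{eq:claim}. Otherwise $\ell\in\Lambda_\beta(t_j)$, and we use \eqref{eq:claim} with $\alpha=\beta$.

Since $\Lambda_j\supset\Lambda_\beta(t_j)$, the truncation bias at $f$ is at most $Mt_j$. By \eqref{eq:wbound} and Theorem~\ref{thm:all},
\[
\Prob_f\bigl(|\widehat Q_{\Lambda_j}-Q(f)|>C_1ut_j\bigr)\le e^{-uz_j},\qquad u\ge1,\ j\ge i .
\]
Let $\delta_j$ be the distance from $Q(f)$ to the interval \eqref{eq:interval}. Then
\[
\E_f\delta_j^2\le C_1^2t_j^2\int_0^\infty2x\,e^{-(4+x)z_j}\,dx\le2C_1^2t_j^2e^{-4z_j}\le2C_1^2\,\psi_\beta^4/t_j^2 .
\]
The $i$-th interval has length $8C_1t_i$, so $|S_i-Q(f)|\le8C_1t_i+\delta_i$. For $j>i$, projection on an interval gives $|S_j-Q(f)|\le\max\{|S_{j-1}-Q(f)|,\delta_j\}$. Hence $|\widetilde Q-Q(f)|\le8C_1t_i+\sum_{j\ge i}\delta_j$, and
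\[
\bigl(\E_f(\widetilde Q-Q(f))^2\bigr)^{1/2}\le16C_1\psi_\beta+\sqrt2\,C_1\psi_\beta^2\sum_{j\ge i}t_j^{-1}\le19C_1\psi_\beta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
Here $w^s_\ell=\lambda_\ell^s$ and $\Lambda_s(t)=\{\ell:\lambda_\ell^{r-s}>t\}$. We have $\cN_L\le\sum_{\ell=1}^Lm_\ell\le2\cN_L$. The $m_\ell$ are nondecreasing, and $\lambda_\ell\ge\lambda_L/4$ for $\ell\ge L/2$. Hence
\begin{equation}\label{eq:HL}
\sum_{\ell=1}^Lm_\ell\lambda_\ell^{2r}\asymp\cN_L\lambda_L^{2r}.
\end{equation}
We also use that $L^2/d\le\lambda_L\le L^2\le\cN_L^2$.

\emph{Upper bounds in (a) and (b).} Let $z=1$, or let $z=\log n$ with $n\ge n_0$. Put $x=n/\sqrt z$ and $L=L_s(x)-1$. For $t\ge\varphi_s(x)$ we have $\Lambda_s(t)\subset\{1,\dots,L\}$. Suppose that $L\ge1$. Then $z\cN_L\lambda_L^{2s}<n^2$ and $\lambda_L^{r-s}\le4^{s_2}\varphi_s(x)$. Moreover $z\lambda_L^s\le n$. This is immediate if $\cN_L\ge z$, and otherwise $z\lambda_L^s\le z^{1+2s_2}\le n$. For $1\le z'\le z$, the first two entries of $D_{ss'}(t,z')$ are therefore at most $\sqrt2\,\lambda_L^{r-s}$. The third is at most
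\[
\sqrt{z'/n}\,\max\{1,\lambda_L^{r-s/2}\}\le\sqrt{z'/n}\vee\lambda_L^{r-s}.
\]
Thus, including the trivial case $L=0$,
\[
D_{ss'}(t,z')\le C\varphi_s(x)\vee\sqrt{z'/n}\qquad\text{for all }s'\text{ and all }t\ge\varphi_s(x),
\]
with $C\ge1$. For $z=1$, Theorem~\ref{thm:minimax} gives the upper bound in (a). For $z=\log n$, take $\psi_s=C(n^{-1/2}\vee\varphi_s(x))$. If $\psi_{s'}\le\psi_s$, then $z'=1+\log(\psi_s/\psi_{s'})\le\log n$ and $\sqrt{z'/n}\le z'\psi_{s'}\le\psi_s$. So $\psi$ is feasible, and Theorem~\ref{thm:adapt} gives (b).

\emph{Lower bound in (a).} If $t<n^{-1/2}$, degree $1$ is active and the third entry of $D_{ss}(t,1)$ exceeds $t$. If $t<\varphi_s(n)$, all degrees up to $L_s(n)$ are active, and by \eqref{eq:HL} the first entry is at least $c\varphi_s(n)$. Hence $\Psi_s(1)\gtrsim n^{-1/2}\vee\varphi_s(n)$.

\emph{Part (c).} We use the two estimates
\begin{equation}\label{eq:growth}
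\cN_{kL}\le k^d\cN_L,\qquad
\log\frac{\cN_{2L}}{\cN_L}\ge L\log\Bigl(1+\frac d{2L}\Bigr)\ge\frac15\min\{d,\log\cN_L\}.
\end{equation}
They follow from $\cN_L=\prod_{i\le d}(1+L/i)=\prod_{j\le L}(1+d/j)$. For the last inequality, use $\log(1+y)\ge2y/3$ on $[0,1/2]$ when $L\ge d$. When $L\le d$, use $\cN_L\le(e(1+d/L))^L\le(1+d/(2L))^{5L}$.

Suppose that $d\ge c\log\log n$ for large $n$, and let $L=L_s(n/\sqrt{\log n})$. Then $\cN_L^{1+4s_2}\ge n$. By \eqref{eq:growth}, there is a fixed $p$ such that $\cN_{2^pL}\ge\cN_L\log n$ for large $n$ and all $s$. Hence $L_s(n)\le2^pL$ and $\varphi_s(n/\sqrt{\log n})\le4^{ps_2}\varphi_s(n)$. By (a) and (b), adaptation costs a bounded factor.

Conversely, suppose that $d=o(\log\log n)$ along a subsequence, and work along it. From $(L/d)^d\le\cN_L\le(2L)^d$ we get
\[
\tfrac12n^{2/(4s+d)}\le L_s(n)\le2d\,n^{2/(4s+d)},\qquad
\log\varphi_s(n)=-\bigl(4(s-r)+o(1)\bigr)\frac{\log n}{d}.
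\]
Thus $\mathcal R_s^*\asymp\varphi_s(n)$, and $z=1+\log(\mathcal R^*_{s_1}/\mathcal R^*_{s_2})$ is of order $(\log n)/d$. If adaptation costs a bounded factor, Theorem~\ref{thm:adapt}(i) gives $D_{s_1s_2}(t,z)\le t$ for some $t\le C'\varphi_{s_1}(n)$, with $C'$ independent of $n$.

Let $L=L_{s_1}(n)$, which tends to infinity, and let $L'=\lceil L/k\rceil$. For large $n$, $\lambda_{L'}/\lambda_L\le L'/L\le2/k$. So for a large enough fixed integer $k$, all degrees up to $L'$ belong to $\Lambda_{s_1}(t)$. By \eqref{eq:HL} and \eqref{eq:growth},
\[
C'\varphi_{s_1}(n)\ge D_{s_1s_2}(t,z)\gtrsim\frac{\sqrt{z\,\cN_{L'}}\,\lambda_{L'}^r}{n}\ge\sqrt z\,k^{-d/2-2r}\varphi_{s_1}(n).
\]
This gives $z=O(k^d)=(\log n)^{o(1)}$, a contradiction.
\end{proof}

\end{document}
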